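# On the number of smooth pointwise approximations needed in a stopping criterion for discontinuous minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a possibly discontinuous objective function of $n$ variables, $C^1$ constraints, and $C^1$ approximations that converge to the objective pointwise on the feasible set. Birgin, Krejić, and Martínez proved that local minimizers are limits of approximate KKT points of the approximations, provided that these overestimate the objective. We remove this assumption by admitting convex combinations of approximations. It will be proved that $\max\{q,0\}+1\le n$ approximations suffice, where $q$ is the topological dimension of the set of nearby feasible points at which the lower epi-limit of the approximations falls below the local minimum value. If their values must also approach that value, $q+2$ approximations suffice. Overestimation implies $q=-1$. Examples will show that both numbers are best possible.

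**Keywords** Discontinuous functions · Pointwise approximations · Smoothing · Sequential optimality conditions · Topological dimension

## 1 Introduction

Fixed charges and investment costs with jumps lead to optimization models with discontinuous objective functions [17]. A classical way of dealing with nonsmooth or discontinuous models is to solve a sequence of smooth ones [5,18]. We study the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, the set $\Omega$ is defined by $C^1$ equalities and inequalities, and $f$ is the pointwise limit on $\Omega$ of $C^1$ functions $f_k$.

Birgin, Krejić, and Martínez [3] proposed to stop at an approximate KKT point of $f_k$ with $k$ large. Their Theorem 3.2 justifies this criterion: if $f_k\ge f$ on $\Omega$, every local minimizer $\bar x$ of (1) is a limit of such points. Analogous results hold when overestimation is replaced with epi-convergence; see [8, Theorem 4.7], [15, Corollary 8.47], and [2,4]. Lassonde [11] requires only a local form of Wijsman convergence, and Schechtman [16] describes limits of gradients of definable families that converge continuously. All these hypotheses prevent the $f_k$ from having narrow valleys near $\bar x$ that stay below the level $f(\bar x)$ by a fixed amount. Pointwise convergence does not.

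Without such hypotheses one turns to convex combinations of gradients. These appear in the work of Ledyaev and Treiman [12] on envelopes and limits of sequences of functions, and in that of Pérez-Aros [14] on suprema. In our setting, minimizing a maximum of finitely many $f_k$ and applying Carathéodory's theorem gives a combination of $n+1$ gradients. We claim no novelty for that bound.

In this work we show that the number of gradients is governed by the topological dimension $q$ of the set where the valleys accumulate. The criterion of [3] holds near $\bar x$ for a convex combination of at most $\max\{q,0\}+1$ approximations, with all gradients evaluated at one point. If the values of these approximations must be close to $f(\bar x)$, then $q+2$ suffice. No constraint qualification is used. One always has $q\le n-1$, so $n$ approximations are enough for the first conclusion. Overestimation and epi-convergence give $q=-1$, and the original criterion remains valid for $q=0$. Both bounds are attained for every $n$ and $q$. To our knowledge, the bounds in terms of $q$, the bound $n$, and their sharpness are new.

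The rest of the paper has four sections. Section 2 defines the stopping criterion and the number $q$. Section 3 proves the bounds. Section 4 presents examples, including those that establish sharpness. Section 5 contains the conclusions.

**Notation** We write $\mathbb N=\{1,2,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $B_r=\{x\in\mathbb R^n : \|x\|\le r\}$. The componentwise positive part of $v$ is $v_+$, and $|J|$ is the cardinality of $J$. The topological (covering) dimension of $E\subseteq\mathbb R^n$ is $\dim E$, with $\dim\emptyset=-1$.

## 2 Stopping criterion and defect set

The following assumptions are numbered as in [3]. Assumption A2 is listed only for comparison.

**Assumption A1** *The functions $f_k:\mathbb R^n\to\mathbb R$ satisfy $f_k(x)\to f(x)$ at each $x\in\Omega$.*

**Assumption A2** *One has $f_k\ge f$ on $\Omega$ for each $k\in\mathbb N$.*

**Assumption A3** *$\Omega=\{x : h(x)=0,\ g(x)\le0\}$, where $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$.*

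**Assumption A4** *Each $f_k$ is of class $C^1$ on $\mathbb R^n$.*

Let $J\subset\mathbb N$ be finite and nonempty, and let $\varepsilon>0$. We say that $x$ is a *$(J,\varepsilon)$-KKT point* if there exist $\lambda\in\mathbb R^m$, $\mu\in\mathbb R^p_+$, and weights $\theta_j\ge0$ with $\sum_{j\in J}\theta_j=1$ such that

$$
\begin{gathered}
\Big\|\sum_{j\in J}\theta_j\nabla f_j(x)+\nabla h(x)\lambda+\nabla g(x)\mu\Big\|\le\varepsilon,\\
\|h(x)\|\le\varepsilon,\qquad \|g(x)_+\|\le\varepsilon,\qquad \min\{\mu_i,-g_i(x)\}\le\varepsilon\quad (i=1,\dots,p).
\end{gathered}\tag{2}
$$

For $J=\{k\}$ this is exactly the stopping condition (6) of [3].

The lower epi-limit of $\{f_k\}$ relative to $\Omega$ is

$$\underline f(x)=\sup_{\delta>0,\,N\in\mathbb N}\ \inf\{f_k(y) : k\ge N,\ y\in\Omega,\ \|y-x\|<\delta\},\qquad x\in\Omega .$$

This function may take the value $-\infty$, and it is lower semicontinuous on $\Omega$. Given a local minimizer $\bar x$ of (1), fix $R>0$ such that $f(x)\ge f(\bar x)$ whenever $x\in\Omega$ and $\|x-\bar x\|<R$. The *defect set* is

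$$D=\{x\in\Omega : \|x-\bar x\|<R,\ \underline f(x)<f(\bar x)\}. \tag{3}$$

We will use four classical facts. For T1–T3 see [7, Chap. 1] and [10]. Fact T4 is the homotopy invariance of the Brouwer degree [6, Chap. 1].

- **T1.** Dimension is a topological invariant and is monotone with respect to inclusion. A subset of $\mathbb R^s$ has dimension $s$ if its interior is nonempty, and at most $s-1$ otherwise.
- **T2.** Let $E\subseteq\mathbb R^n$ satisfy $\dim E\le s$, with $s\ge0$, and let $A_0,A_1\subseteq\mathbb R^n$ be disjoint and closed. Then there is an open set $U\supseteq A_0$ such that $\overline U\cap A_1=\emptyset$ and $\dim(E\cap\partial U)\le s-1$.
- **T3.** If $E$ is compact, $\dim E\le s$, and finitely many open sets $O_j$ cover $E$, then $E$ is the union of compact sets $E_j\subseteq O_j$, no $s+2$ of which have a common point.
- **T4.** Let $W\subset\mathbb R^n$ be bounded and open, with $0\in W$. Let $H:\overline W\times[0,1]\to\mathbb R^n$ be continuous, with $H(x,0)=x$ and with no zeros on $\partial W\times[0,1]$. Then $H(\cdot,1)$ has a zero in $W$.

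The next proposition bounds the size of $D$. Its last item uses the usual Baire category argument for pointwise limits.

**Proposition 2.1** *Let Assumptions A1, A3, and A4 hold and let $\bar x$ be a local minimizer of (1).*

1. *If Assumption A2 holds, or if $\underline f\ge f$ on $\Omega$ (as happens under epi-convergence), then $D=\emptyset$.*
2. *If each point of $\Omega\setminus\Sigma$ has a neighborhood in $\Omega$ on which $f_k\to f$ uniformly, then $D\subseteq\Sigma$.*
3. *One has $\dim D\le n-1$. If $R$ is small enough, $\dim D\le n-1-\operatorname{rank}\nabla h(\bar x)$.*

*Proof* Let $x\in\Omega$ with $\|x-\bar x\|<R$. Then $f\ge f(\bar x)$ on a neighborhood of $x$ in $\Omega$. Either hypothesis of item 1, or uniform convergence near $x$, therefore gives $\underline f(x)\ge f(\bar x)$. This proves items 1 and 2.

Suppose that $D$ contains a nonempty set $G$ that is open in $\Omega$. The set $G$ is locally compact. By Assumption A1, it is the union over $i,N\in\mathbb N$ of the relatively closed sets

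$$\{x\in G : \underline f(x)\le f(\bar x)-2/i,\ \ f_k(x)\ge f(\bar x)-1/i\text{ for all }k\ge N\}.$$

By Baire's theorem, one of these sets has an interior point $x$ relative to $\Omega$. Then $\underline f(x)\ge f(\bar x)-1/i$, which is a contradiction. So $D$ has empty interior in $\Omega$, hence in $\mathbb R^n$, and $\dim D\le n-1$ by T1.

Finally, let $\ell=\operatorname{rank}\nabla h(\bar x)$ and select $\ell$ equality constraints whose gradients are independent at $\bar x$. Near $\bar x$ they define a manifold that contains the feasible points and is homeomorphic to $\mathbb R^{n-\ell}$. For small $R$, the set $D$ lies in this manifold and has empty interior in it. Thus T1 applies again. □

Two elementary lemmas close this section.

**Lemma 2.1** *Let $E\subset\mathbb R^n$ be compact with $\dim E\le s$, where $s\ge-1$, and let $\{O_j\}_{j\in I}$ be a finite family of open sets that covers $E$. Then there exist closed sets $V_j\subseteq O_j$ such that $E\subseteq\operatorname{int}\bigcup_{j\in I}V_j$ and each point of $\mathbb R^n$ belongs to at most $s+1$ of them.*

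*Proof* Take the sets $E_j$ of T3 and put $V_j=E_j+B_\delta$. Empty sets remain empty. By compactness, for small $\delta>0$ we have $V_j\subseteq O_j$, and no $s+2$ of the $V_j$ have a common point. □

**Lemma 2.2** *If $C\subseteq\Omega$ is compact and $\underline f>c$ on $C$, then $f_k>c$ on $C$ for all $k$ large enough.*

*Proof* Each point of $C$ has a neighborhood in $\Omega$ on which $f_k>c$ for all large $k$. Finitely many of these neighborhoods cover $C$. □

## 3 Validity of the criterion at local minimizers

Define the infeasibility measure

$$P(x)=\tfrac12\big(\|h(x)\|^2+\|g(x)_+\|^2\big).$$

It is of class $C^1$, it vanishes exactly on $\Omega$, and $\nabla P=\nabla h\,h+\nabla g\,g_+$. As in [1], multipliers will be obtained from $\nabla P$.

The following lemma says that, in the absence of approximate KKT points, several functions can be decreased simultaneously. A parameter $x$ selects which ones. The proof combines the pseudo-gradient construction of Palais [13] with the common descent directions of multiobjective optimization [9].

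**Lemma 3.1** *Let Assumption A3 hold, and let $r,\sigma,\xi>0$ and $-\infty\le a<b<\infty$. For $j$ in a finite set $L$, let $u_j:\mathbb R^n\to\mathbb R$ be of class $C^1$ and let $V_j\subseteq\mathbb R^n$ be closed. Define*

$$J(x,y)=\{j\in L : x\in V_j,\ a\le u_j(y)\le b\}.$$

*Assume that, whenever $x,y\in B_{2r}$ and $J(x,y)\ne\emptyset$, every element of*

$$\operatorname{conv}\{\nabla u_j(y) : j\in J(x,y)\}+\{\nu\nabla P(y) : \nu\ge0\} \tag{4}$$

*has norm greater than $\sigma$. Then there is a continuous map $\Phi:B_{2r}\times B_r\times[0,r]\to B_{2r}$ such that $\Phi(x,y,0)=y$,*

$$P(\Phi(x,y,t))\le P(y)+\xi t, \tag{5}$$

*and*

$$u_j(\Phi(x,y,t))\le\max\{a,\ u_j(y)-\sigma t\}\quad\text{whenever } x\in V_j\text{ and }u_j(y)<b. \tag{6}$$

*Proof* Let $(x,y)\in Q=B_{2r}\times B_{2r}$. If $J(x,y)=\emptyset$, put $w=0$. Otherwise, the set (4) is a polyhedron. Let $c$ be its element of least norm and put $w=-c/\|c\|$. Every element $c'$ of (4) satisfies $\langle c',w\rangle\le-\|c\|<-\sigma$. Letting $\nu\to\infty$ also gives $\langle\nabla P(y),w\rangle\le0$. So, in both cases,

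$$\langle\nabla u_j(y),w\rangle<-\sigma\ \text{ for all } j\in J(x,y),\qquad \langle\nabla P(y),w\rangle<\xi. \tag{7}$$

The condition $j\notin J(x,y)$ is open in $(x,y)$. Hence (7) holds, with the same $w$, on a neighborhood of $(x,y)$.

Cover $Q$ by finitely many such neighborhoods and combine the corresponding vectors by a smooth partition of unity. This gives a smooth, compactly supported map $v:\mathbb R^n\times\mathbb R^n\to B_1$ such that (7) holds with $w=v(x,y)$ at every $(x,y)\in Q$.

Define $\Phi(x,y,t)=z(t)$, where $z'=v(x,z)$ and $z(0)=y$. This map is continuous. Since $\|v\|\le1$, the trajectory stays in $B_{2r}$ for $y\in B_r$ and $t\le r$. Inequality (5) follows from (7) by integration.

Now assume that $x\in V_j$ and $u_j(y)<b$, and put $\varphi(t)=u_j(z(t))$. By (7), $\varphi'(t)<-\sigma$ whenever $a\le\varphi(t)\le b$. Thus $\varphi$ never reaches $b$, and once it is at most $a$ it remains so. Consequently, if $\varphi(t)>a$, then $a<\varphi<b$ on $[0,t]$ and $\varphi(t)\le\varphi(0)-\sigma t$. This proves (6). □

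We now state the main result. Assumption A2 is not among its hypotheses.

**Theorem 3.1** *Let Assumptions A1, A3, and A4 hold, let $\bar x$ be a local minimizer of (1), and let $q=\dim D$. Given $\varepsilon>0$ and $k_{\rm big}\in\mathbb N$, there exists a finite set $I\subset\{j\in\mathbb N: j\ge k_{\rm big}\}$ such that the following statements hold for every $k$ large enough.*

*(a) There exist a nonempty set $J\subseteq I\cup\{k\}$ with $|J\setminus\{k\}|\le\max\{q,0\}$ and a $(J,\varepsilon)$-KKT point $x$ such that*

$$\|x-\bar x\|\le\varepsilon\quad\text{and}\quad f_j(x)\le f(\bar x)+\varepsilon\ \text{ for all } j\in J.$$

*(b) There exist a nonempty set $J\subseteq I\cup\{k\}$ with $|J\setminus\{k\}|\le q+1$ and a $(J,\varepsilon)$-KKT point $x$ such that*

$$\|x-\bar x\|\le\varepsilon\quad\text{and}\quad |f_j(x)-f(\bar x)|\le\varepsilon\ \text{ for all } j\in J.$$

*In both cases, the multipliers can be taken as $\lambda=\nu h(x)$ and $\mu=\nu g(x)_+$ for some $\nu\ge0$.*

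*Proof* We may assume that $\bar x=0$ and $f(0)=0$. Choose $r\in(0,1]$ such that $2r<R$, $2r\le\varepsilon$, and both $\|h\|\le\varepsilon$ and $\|g_+\|\le\varepsilon$ on $B_{2r}$. Suppose that $y\in B_{2r}$ satisfies

$$\Big\|\sum_{j\in J}\theta_j\nabla f_j(y)+\nu\nabla P(y)\Big\|\le\varepsilon \tag{8}$$

for some convex weights $\theta_j$ and some $\nu\ge0$. Then $y$ is a $(J,\varepsilon)$-KKT point with the stated multipliers, because $\min\{\nu g_i(y)_+,-g_i(y)\}\le0$. So it is enough to obtain (8) together with the required bounds on $J$ and on $f_j(y)$.

Put $K=\Omega\cap B_{2r}$ and $\eta=\varepsilon r/32$. Consider the indices $j\ge k_{\rm big}$ for which $f_j(0)<\eta$. Since $f\ge0$ on $K$, Assumption A1 shows that the corresponding open sets $\{f_j>-\eta\}$ cover $K$. By compactness, there is a finite set $I$ of indices $j\ge k_{\rm big}$ such that

$$f_j(0)<\eta\ \text{ for all } j\in I,\qquad \max_{j\in I}f_j>-\eta\ \text{ on }K. \tag{9}$$

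*Proof of (b).* The set $E=\{x\in K : \underline f(x)\le-\eta\}$ is a compact subset of $D$. By (9) and Lemma 2.1, there are closed sets $V_j\subseteq\{f_j>-\eta\}$, $j\in I$, such that each point lies in at most $q+1$ of them and

$$E\subseteq O:=\operatorname{int}\bigcup_{j\in I}V_j.$$

By Assumption A1 and Lemma 2.2, every sufficiently large $k>\max I$ satisfies $f_k(0)<\eta$ and $f_k>-\eta$ on $K\setminus O$. Fix such a $k$. The compact set $\{x\in B_{2r}\setminus O : f_k(x)\le-\eta\}$ does not meet $\Omega$. So there is $\xi>0$ such that $P>\xi r$ on this set.

Consider Lemma 3.1 with

$$L=I\cup\{k\},\quad u_j=f_j,\quad V_k=\mathbb R^n,\quad a=-\varepsilon,\quad b=\sigma=\varepsilon.$$

If its hypothesis fails at some $(x,y)$, then (8) holds at $y$ with $J=J(x,y)$. Moreover, $|J\setminus\{k\}|\le q+1$ and $|f_j(y)|\le\varepsilon$ for $j\in J$, so (b) follows.

Suppose, then, that the hypothesis holds. By Brouwer's fixed point theorem, there is $x\in B_{2r}$ with $x=\Phi(x,0,r)$. By (5), $P(x)\le\xi r$. By (6),

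$$f_j(x)\le\max\{-\varepsilon,\ \eta-\varepsilon r\}\le-\eta\quad\text{for all } j\in L\text{ such that }x\in V_j. \tag{10}$$

In particular $f_k(x)\le-\eta$, and the choice of $\xi$ implies that $x\in O$. Hence $x\in V_j$ for some $j\in I$, so that $f_j(x)>-\eta$. This contradicts (10).

*Proof of (a).* To save one function, we cover only the part of the defect set that lies on a suitable surface around the origin. Put

$$s=\max\{q,0\},\qquad \sigma=\frac\varepsilon2,\qquad \alpha=\frac{\varepsilon}{8r},\qquad u_j(x)=f_j(x)+\alpha\|x\|^2,\qquad F=\max_{j\in I}u_j .$$

Then $\alpha r^2=4\eta$, $\sigma r=16\eta$, and $\|\nabla u_j-\nabla f_j\|\le\varepsilon/2$ on $B_{2r}$.

*Step 1: the surface.* By (9), there is $r'\in(0,r)$ such that $F<\eta$ on $B_{r'}$. Also by (9), $F(x)>3\eta$ if $x\in K$ and $\|x\|\ge r$. Therefore the closed sets

$$A_0=B_{r'}\cup\{x\in K : F(x)\le\eta\},\qquad A_1=\{x : F(x)\ge2\eta\}\cup\{x : \|x\|\ge r\}$$

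are disjoint. Put $\beta=\alpha (r')^2/2$, so that $0<\beta<2\eta$. Now let $E$ denote the compact set $\{x\in K : \underline f(x)\le-\beta\}\subseteq D$.

By T2, there is an open set $U\supseteq A_0$ such that $\overline U\cap A_1=\emptyset$ and $S=\partial U$ satisfies $\dim(E\cap S)\le s-1$. Since $S\cap A_0=\emptyset$, we have

$$\overline U\subseteq B_r,\qquad F<2\eta\ \text{ on }\overline U,\qquad \|x\|>r'\ \text{ on }S,\qquad F>\eta\ \text{ on }K\cap S. \tag{11}$$

By Lemma 2.1, there are closed sets $V_j\subseteq\{u_j>\eta\}$, $j\in I$, such that each point lies in at most $s$ of them and

$$E\cap S\subseteq O:=\operatorname{int}\bigcup_{j\in I}V_j.$$

*Step 2: the index $k$.* By Assumption A1 and Lemma 2.2, every sufficiently large $k>\max I$ satisfies $f_k(0)<\beta$ and $f_k>-\beta$ on $(K\cap S)\setminus O$. Fix such a $k$. By (11), $u_k>\beta$ on $(K\cap S)\setminus O$. So the compact set $\{x\in S\setminus O : u_k(x)\le\beta\}$ does not meet $\Omega$, and there is $\rho>0$ such that

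$$\Psi:=u_k+\rho P>\beta\quad\text{on }S\setminus O. \tag{12}$$

Consider Lemma 3.1 with

$$L=I\cup\{k\},\quad V_k=\mathbb R^n,\quad a=-\infty,\quad b=2\eta,\quad \xi=\sigma/(2\rho).$$

If its hypothesis fails at some $(x,y)$, then (8) holds at $y$ with $J=J(x,y)$. Moreover, $|J\setminus\{k\}|\le s$ and $f_j(y)\le u_j(y)\le2\eta\le\varepsilon$ for $j\in J$, so (a) follows. Suppose, then, that the hypothesis holds, and let $\Phi$ be the resulting map.

*Step 3: no fixed points on the boundary.* Let $W$ be the connected component of the open set $U\cap\{\Psi<\beta\}$ that contains $0$. It is open, bounded, and path connected. For $y\in W$ and $j\in L$ we have $u_j(y)<2\eta$. This follows from (11) if $j\in I$, and from $u_k\le\Psi$ if $j=k$. Thus (5) and (6) give, for all $x\in B_{2r}$, $y\in W$, and $t\in[0,r]$,

$$\Psi(\Phi(x,y,t))\le\Psi(y)-\sigma t/2, \tag{13}$$

$$u_j(\Phi(x,y,t))\le u_j(y)-\sigma t\quad\text{if } j\in I\text{ and }x\in V_j. \tag{14}$$

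Define the path connected set

$$\Lambda=(\{0\}\times[0,r])\cup(W\times\{r\}).$$

We claim that $x\ne\Phi(x,y,t)$ for all $x\in\partial W$ and $(y,t)\in\Lambda$. Suppose that equality holds. By (13), $\Psi(x)<\beta$. If $x$ were in $U$, it would belong to $U\cap\{\Psi<\beta\}$ and to $\overline W$, and hence to the open set $W$. This is impossible, so $x\in S$.

By (12), $x\in O$. Hence $x\in V_j$ for some $j\in I$, and $u_j(x)>\eta$. However, (14) gives $u_j(x)\le u_j(0)<\eta$ if $y=0$, and $u_j(x)<2\eta-16\eta<\eta$ if $t=r$. This proves the claim.

*Step 4: conclusion.* Let $y\in W$ be arbitrary. Join $(0,0)$ to $(y,r)$ by a path $\gamma:[0,1]\to\Lambda$, and define

$$H(x,\tau)=x-\Phi(x,\gamma(\tau)).$$

Then $H(x,0)=x$ and, by Step 3, $H$ has no zeros on $\partial W\times[0,1]$. By T4, there is $x\in W$ with $x=\Phi(x,y,r)$. By (13), $\Psi(x)\le\Psi(y)-\sigma r/2$. Since $y\in W$ was arbitrary, $\Psi$ is unbounded below on $W$. This is impossible, because $\Psi$ is continuous and $W$ is bounded. □

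The first corollary requires no information about the mode of convergence beyond Assumption A1.

**Corollary 3.1** *Let Assumptions A1, A3, and A4 hold and let $\bar x$ be a local minimizer of (1). Then the conclusion of Theorem 3.1(a) holds with $|J|\le n$, and that of Theorem 3.1(b) holds with $|J|\le n+1$. More precisely, if $\ell=\operatorname{rank}\nabla h(\bar x)$, they hold with $|J|\le\max\{n-\ell,1\}$ and $|J|\le n-\ell+1$, respectively.*

*Proof* Take $R$ small and combine Theorem 3.1 with item 3 of Proposition 2.1. □

The second corollary concerns the unmodified criterion of [3].

**Corollary 3.2** *Let Assumptions A1, A3, and A4 hold, let $\bar x$ be a local minimizer of (1), and assume that $\dim D\le0$. Then there exist $x^k\to\bar x$ and $\varepsilon_k\to0$ such that $x^k$ is a $(\{k\},\varepsilon_k)$-KKT point for every $k$ large enough. If $D=\emptyset$, one can also ensure that $f_k(x^k)\to f(\bar x)$.*

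*Proof* If $q\le0$, Theorem 3.1(a) forces $J=\{k\}$. If $q=-1$, so does Theorem 3.1(b). Choose $k_1<k_2<\cdots$ such that the relevant statement holds with $\varepsilon=1/i$ for all $k\ge k_i$. For $k_i\le k<k_{i+1}$, put $\varepsilon_k=1/i$ and let $x^k$ be the corresponding point. □

**Remarks** By Proposition 2.1, Corollary 3.2 contains Theorem 3.2 of [3]. It also applies, without Assumption A2, when $n=1$ or when convergence is locally uniform outside a set of dimension zero, such as a countable set.

When $|J|>1$, condition (2) is weaker than the criterion of [3]. Section 4.1 shows that this weakening cannot be avoided. Nevertheless, the conclusion of Theorem 3.1(b) characterizes minimizers in the convex case. Assume A1, A3, and A4, with $f_k$ and $g_i$ convex and $h$ affine. Let $\bar x\in\Omega$ satisfy that conclusion, with the stated multipliers, for all $\varepsilon$ and $k_{\rm big}$. Since $P$ is convex, $\langle\nabla P(x),z-x\rangle\le0$ for all $z\in\Omega$. Therefore

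$$\sum_{j\in J}\theta_jf_j(z)\ge f(\bar x)-\varepsilon-\varepsilon\|z-x\|.$$

Letting $\varepsilon\to0$ and $k_{\rm big}\to\infty$ gives $f(z)\ge f(\bar x)$.

## 4 Examples

### 4.1 Sharpness of the bounds

For $q=-1$, Theorem 3.1 uses a single function, so there is nothing to improve. The next theorem covers all the remaining values of $q$.

**Theorem 4.1** *Let $0\le q\le n-1$. There exist a problem (1) with linear equality constraints (none if $q=n-1$) and rational functions $f_k$ that satisfy Assumptions A1, A3, and A4 and have the following properties. The origin is a strict local minimizer, $f(0)=0$, and $\dim D=q$ for every $R\le1/2$. Moreover:*

1. *If $1\le|J|\le q$, there is no $(J,1/4)$-KKT point in $\mathbb R^n$.*
2. *There is $k_{\rm big}$ such that, if $1\le|J|\le q+1$ and $\min J\ge k_{\rm big}$, no $(J,1/4)$-KKT point $x$ satisfies both $\|x\|\le1/4$ and $|f_j(x)|\le1/4$ for all $j\in J$.*

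*Proof* Let $\Omega$ be given by $x_i=0$ for $i=q+2,\dots,n$. Define

$$t_k=2^{-k},\qquad \pi_x(t)=x_1+x_2t+\dots+x_{q+1}t^q,\qquad \psi(\tau)=\frac{\tau^2+2\tau}{1+\tau^2},$$

and

$$f_k(x)=x_{q+1}+\psi\big(\pi_x(t_k)/t_k^{q+1}\big).$$

We have $\psi(0)=0$, $\psi(-1/2)=-3/5$, and $\psi(\tau)\to1$ as $|\tau|\to\infty$. The critical points of $\psi$ are $\tau=(1\pm\sqrt5)/2$, and $\psi(\tau)=\tau$ at both of them. So there is $c>0$ such that $|\psi'|\ge c$ on the compact set $\{|\psi|\le1/2\}$.

If $\pi_x$ is not the zero polynomial, then $|\pi_x(t_k)|/t_k^{q+1}\to\infty$. Thus $f_k$ converges pointwise to

$$f(x)=\begin{cases}0,&\text{if } x_1=\dots=x_{q+1}=0,\\ x_{q+1}+1,&\text{otherwise,}\end{cases}$$

and $0$ is a strict local minimizer on $\Omega$.

Let $x\in\Omega$ with $\|x\|<R\le1/2$. If $x_1\ne0$, then $\pi_y(t_k)\to x_1$ as $y\to x$ and $k\to\infty$. Hence $\underline f(x)=x_{q+1}+1>0$. If $x_1=0$, let $e_1$ be the first coordinate vector and put

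$$y^k=x-\big(\pi_x(t_k)+t_k^{q+1}/2\big)e_1\in\Omega.$$

Then $y^k\to x$ and $f_k(y^k)\to x_{q+1}-3/5<0$. Therefore $D=\{x\in\Omega : x_1=0,\ \|x\|<R\}$, which has dimension $q$.

Assume that $x$ is a $(J,1/4)$-KKT point, and let $w$ be the vector whose norm is bounded in the first line of (2). Given $J'\subset\mathbb N$ with $|J'|\le q$, define $d\in\Omega$ by

$$\pi_d(t)=t^{\,q-|J'|}\prod_{i\in J'}(t-t_i).$$

Then $d_{q+1}=1$, and $d$ is orthogonal to the gradients of the constraints. Moreover,

$$\|d\|\le\sum_{i=1}^{q+1}|d_i|=\prod_{i\in J'}(1+t_i)\le\exp(1)<3.$$

Writing $\tau_j=\pi_x(t_j)/t_j^{q+1}$, we obtain

$$\Big|\,1+\sum_{j\in J}\theta_j\,\psi'(\tau_j)\,\frac{\pi_d(t_j)}{t_j^{q+1}}\Big|=|\langle w,d\rangle|\le\frac34. \tag{15}$$

If $|J|\le q$, take $J'=J$. The sum in (15) vanishes, which is a contradiction. This proves item 1.

For item 2, assume that $|J|\le q+1$, $\|x\|\le1/4$, and $|f_j(x)|\le1/4$ for all $j\in J$. Choose $j\in J$ with $\theta_j\ge1/(q+1)$ and take $J'=J\setminus\{j\}$. Only the term with index $j$ remains in the sum in (15).

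Since $|\psi(\tau_j)|=|f_j(x)-x_{q+1}|\le1/2$, we have $|\psi'(\tau_j)|\ge c$. Since $|t_j-t_i|\ge t_j/2$ for $i\ne j$, we have $|\pi_d(t_j)|\ge(t_j/2)^q$. So the remaining term has absolute value at least $c\,2^{j-q}/(q+1)$. This exceeds $2$ if $k_{\rm big}$ is large enough, which contradicts (15). □

Take $q=n-1$ with $n\ge2$. The problem is then unconstrained and has a strict local minimizer, yet $\|\nabla f_k(x)\|>1/4$ for all $k$ and all $x$. Thus Assumption A2 cannot simply be deleted from Theorem 3.2 of [3] in any dimension $n\ge2$. The same example shows that the numbers $n$ and $n+1$ in Corollary 3.1 are optimal.

### 4.2 A fixed-charge problem

Let $\Omega=\mathbb R^n$, let $\varphi:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^s$ be of class $C^1$, and put $M=\{x : c(x)=0\}$. Suppose that a unit charge is paid outside $M$, so that $f=\varphi$ on $M$ and $f=\varphi+1$ elsewhere. Define

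$$f_k(x)=\varphi(x)+\chi(k\,c(x)),$$

where $\chi$ is of class $C^1$, $\chi(0)=0$, and $\chi(z)\to1$ as $\|z\|\to\infty$.

Assumptions A1 and A4 hold, and convergence is locally uniform outside $M$. By Proposition 2.1, $D\subseteq M$ at every local minimizer. Hence, for nonempty $M$, at most $\dim M+1$ approximations are needed in Theorem 3.1(a), whatever the number of variables and however far $\chi$ falls below zero. If $M$ is finite, the criterion of [3] holds unchanged.

If $\chi\ge0$, then $\underline f\ge f$ and $D=\emptyset$. This includes $\chi(z)=\|z\|^2/(1+\|z\|^2)$, the type of smoothing used in [3, Sect. 4.2], which violates Assumption A2 outside $M$.

## 5 Conclusions

For $C^1$ constraints and $C^1$ approximations, pointwise convergence alone yields a sequential optimality condition at every local minimizer. The condition involves a convex combination of at most $\max\{q,0\}+1\le n$ approximations, where $q$ is the dimension of the defect set. At most $q+2$ are needed if their values must also converge to the local minimum value. Neither number can be reduced in general, and the overestimation hypothesis of [3] falls within the case $q=-1$. The proofs are topological and do not provide a method for computing the points whose existence they establish. Designing algorithms that exploit the criterion is left for future work.
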